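# Exact minimax risks for mixed-state quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the minimax problem of quantum state tomography with collective measurements under two losses, for every dimension $d$ and every number $n$ of copies. Over all density matrices, the minimax squared Frobenius error is $(d-1)(2n+d)/(n+d)^2$, and the minimax right-inverse chi-squared divergence is $(\sqrt{n+1}+d-1)^2/(n+d)-1$. Both values equal the minimax risk for pure states, so a promise on the rank does not save a single copy. The optimal learners perform Keyl's measurement and add a constant to each row of the observed Young diagram. The constant is $1$ for the first loss and $1+\sqrt{n+1}$ for the second. The same method gives the minimax squared error for the one-body reduced density matrix of an arbitrary state of $m$ fermions in $d$ modes, namely $m(d-m)(2n+d)/(n+d)^2$. The proofs rest on an uncertainty bound for the measured subspaces and a sharp inverse-moment inequality for Jucys–Murphy elements.

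## 1 Introduction

A mixed state in dimension $d$ has $d^2-1$ parameters, and a pure state has $2d-2$. One therefore expects a promise of purity to make tomography easier. We show that for mean squared error, and for the largest quantum chi-squared divergence, the promise is worth nothing at any sample size. This determines both minimax risks in closed form.

The classical problem was solved by Steinhaus [24] and Trybuła [25]. For a distribution on $d$ points, adding $\sqrt n/d$ to every count is minimax for squared error. Exact finite-sample quantum results have been available for pure states [8, 9, 15] and for qubits with a given isotropic prior [2, 26]. Work on minimax estimation of mixed states has treated fixed measurements, bounds and numerical solutions, or the structure of optimal procedures [4, 16, 21].

Our starting point is [1], which proves rank-dependent lower bounds for the chi-squared tomography problem of Flammia and O'Donnell [5]. For right-inverse loss it finds the collective copy complexity $\Theta(d^2/\varepsilon^2)$ at every rank, and it computes the minimax risk for pure states [1, Theorem A.1]. We prove that this pure-state formula is the minimax risk over the entire state space, and that the same phenomenon occurs for squared Frobenius error.

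For the latter loss, O'Donnell and Wright [17] bounded the risk of Keyl's estimator [12] by $(4d-3)/n$. The second-moment formula of Pelecanos, Spilecki, and Wright [20, Theorem 1.4] bounds the risk of its debiased version by $2d/n+rd^2/n^2$ at rank $r$. Local asymptotic normality [10] describes the limit $n\to\infty$ near a fixed state with distinct positive eigenvalues. Keyl's protocol is also known to have the best large-deviation rate among covariant protocols [7]. To our knowledge, the minimax risk over all states at general $n$ was not known for either of our losses, even for a qubit.

The lower bounds use Haar-random pure states or Slater determinants and are short. The difficulty lies in the upper bounds. A minimax learner must be exactly optimal on pure inputs, so it cannot spend copies on testing purity, and its analysis cannot lose even a lower-order term. For Frobenius loss we write the risk as an identity with two unknown terms. We control them with a bound on how sharply Keyl's measurement can locate a subspace. For right-inverse loss we dominate the inverse of the estimate by the resolvent of a sum of swaps. We then show that pure states maximize the relevant expectation of that resolvent.

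Several tools come from earlier work. Lemma 2.1 is an operator form of a calculation in [17], and Lemma 2.2 is a version of the unbiasedness theorem of [20]. Reuvers [22] studies the extremal outputs of the related channels that add or remove one box of a Young diagram. Botero, Christandl, and Vrana [3] extended Keyl's measurement to general representations. The new steps are the risk comparisons in Sections 4 and 5.

### 1.1 Model, losses, and results

Throughout, $d\ge2$ and $n\ge1$. Write $\mathcal D_d$ for the density matrices on $\mathbb C^d$ and $\mathcal D_{d,r}$ for those of rank at most $r$. The two losses are

$$L_{\mathrm F}(\rho,\sigma)=\|\rho-\sigma\|_{\mathrm F}^2,\qquad \chi^2_{\mathrm R}(\rho\,\|\,\sigma)=\operatorname{Tr}(\rho^2\sigma^{-1})-1 .$$

The inverse is taken on the support of $\sigma$, and the second loss is infinite if that support does not contain the support of $\rho$.

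**Definition 1.1** (Minimax risk)**.** A learner applies an arbitrary POVM to $\rho^{\otimes n}$ and outputs $\widehat\sigma\in\mathcal D_d$. For a class $\mathcal C$ of states and a loss $L$, put

$$\mathcal R_n(\mathcal C,L)=\inf_{\text{learners}}\ \sup_{\rho\in\mathcal C}\ \mathbb E_\rho L(\rho,\widehat\sigma).$$

Keyl's measurement, recalled in Section 1.2, returns a partition $\lambda=(\lambda_1,\dots,\lambda_d)$ of $n$ and a unitary $U$. For $c>0$, the *add-$c$ learner* outputs

$$\widehat\sigma_c=\frac{U\operatorname{diag}(\lambda)U^*+c\,\mathrm I}{n+cd}. \tag{1}$$

**Theorem 1.2** (Exact minimax risks)**.** *For all $d\ge2$, $n\ge1$, and $1\le r\le d$,*

$$\mathcal R_n(\mathcal D_{d,r},L_{\mathrm F})=\frac{(d-1)(2n+d)}{(n+d)^2}, \tag{2}$$

$$\mathcal R_n(\mathcal D_{d,r},\chi^2_{\mathrm R})=\frac{(\sqrt{n+1}+d-1)^2}{n+d}-1 . \tag{3}$$

*The first value is attained by the add-$1$ learner and the second by the add-$(1+\sqrt{n+1})$ learner. Each of these learners has strictly smaller risk on every state that is not pure.*

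In particular, every least favorable prior is supported on pure states. As $\varepsilon\to0$, expected error $\varepsilon$ takes $(2+o(1))(d-1)/\varepsilon$ and $(4+o(1))(d-1)^2/\varepsilon^2$ copies, respectively. For a qubit, the minimax mean squared error of the Bloch vector is $4(n+1)/(n+2)^2$.

Equation (2) is the one-particle case of a theorem about fermions. A state $\rho$ on $\wedge^m\mathbb C^d$ has a one-body reduced density matrix $\gamma=\gamma(\rho)$, which satisfies $0\preceq\gamma\preceq\mathrm I$ and $\operatorname{Tr}\gamma=m$. The state may be mixed and arbitrarily correlated.

**Theorem 1.3** (Fermionic one-body matrices)**.** *Let $1\le m\le d-1$. Over all POVMs on $n$ copies and all Hermitian outputs,*

$$\inf_{\text{learners}}\ \sup_{\rho\text{ on }\wedge^m\mathbb C^d}\ \mathbb E_\rho\|\widehat\gamma-\gamma(\rho)\|_{\mathrm F}^2=\frac{m(d-m)(2n+d)}{(n+d)^2}. \tag{4}$$

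*If $(\lambda,U)$ is the outcome of Keyl's measurement on $(\wedge^m\mathbb C^d)^{\otimes n}$, then $\widehat\gamma=(U\operatorname{diag}(\lambda)U^*+m\mathrm I)/(n+d)$ satisfies*

$$\mathbb E_\rho\|\widehat\gamma-\gamma\|_{\mathrm F}^2\le\frac{m(d-m)(2n+d)-d^2\operatorname{Tr}[\gamma(\mathrm I-\gamma)]}{(n+d)^2}. \tag{5}$$

Thus the one-body matrix of an interacting state is no harder to estimate than that of a Slater determinant. For comparison, measuring copies separately in random single-particle bases gives squared error of order $d\,m(d-m)/n$ [14].

These results concern expected loss, and rank independence is special to the losses considered. The rank does matter for Bures chi-squared divergence [1, 19] and for trace distance [17, 23], and we do not determine those minimax risks. Appendix A shows that rank independence fails for Petz divergences of every order between one and two.

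### 1.2 Representations and Keyl's measurement

Let $\pi$ be a finite-dimensional unitary representation of $U(d)$, with complexified differential $d\pi$, and put $E_{ab}=d\pi(|a\rangle\langle b|)$. The one-body matrix of a state $\tau$ on the representation space is defined by

$$\operatorname{Tr}[\gamma(\tau)H]=\operatorname{Tr}[\tau\,d\pi(H)]\qquad\text{for all }H\in\mathbb C^{d\times d}.$$

On $\mathbb C^d$ we have $\gamma(\rho)=\rho$, and in general $\gamma(\rho^{\otimes n})=n\gamma(\rho)$.

For a nonincreasing $\lambda\in\mathbb Z^d$, let $V_\lambda$ be the irreducible representation of highest weight $\lambda$. Let $D_\lambda$ be its dimension, $h$ a unit highest-weight vector, and $h_U=\pi(U)h$. Let $\Pi_j$ project onto the first $j$ coordinates of $\mathbb C^d$, and set

$$\delta_a=d+1-2a,\qquad x_a=\lambda_a-a+1\qquad(1\le a\le d).$$

We use three standard facts [6].

1. Each weight of $V_\lambda$ is $\lambda$ minus a nonnegative integer combination of the vectors $e_l-e_{l+1}$.
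2. The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ acts on $V_\lambda$ as the scalar $\langle\lambda,\lambda+\delta\rangle$.
3. Call $i$ *addable* if $\lambda+e_i$ is nonincreasing. Then $V_\lambda\otimes\mathbb C^d=\bigoplus_{i\text{ addable}}V_{\lambda+e_i}$, and

$$\frac{D_{\lambda+e_i}}{D_\lambda}=\prod_{l\ne i}\frac{x_i-x_l+1}{x_i-x_l}. \tag{6}$$

Let $P_i$ project onto the summand $V_{\lambda+e_i}$. Comparing Casimir eigenvalues gives

$$X:=\sum_{a,b}E_{ab}\otimes|b\rangle\langle a|=\sum_{i\text{ addable}}x_iP_i . \tag{7}$$

On a representation $\bigoplus_\lambda V_\lambda\otimes\mathcal M_\lambda$, *Keyl's measurement* [3, 12] has outcomes $(\lambda,U)$ and elements $D_\lambda|h_U\rangle\langle h_U|\otimes\mathrm I_{\mathcal M_\lambda}\,dU$, where $dU$ is Haar probability measure. Conditionally on $\lambda$, the unitary $U$ has density

$$D_\lambda\langle h_U|\tau|h_U\rangle \tag{8}$$

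for a state $\tau$ on $V_\lambda$.

## 2 Moments of the measured basis

Fix $\lambda$. For $g\in\mathbb R^d$, define an operator on $V_\lambda\otimes\mathbb C^d$ by

$$\mathcal T_\lambda(g)=D_\lambda\int|h_U\rangle\langle h_U|\otimes U\operatorname{diag}(g)U^*\,dU .$$

If $U$ has the density in Equation (8), then

$$\mathbb E\,U\operatorname{diag}(g)U^*=\operatorname{Tr}_{V_\lambda}[(\tau\otimes\mathrm I)\,\mathcal T_\lambda(g)]. \tag{9}$$

### 2.1 Adding one box

**Lemma 2.1** (One-box formula)**.** *We have*

$$\mathcal T_\lambda(g)=\sum_{i\text{ addable}}\Big(\sum_aq_{ia}g_a\Big)P_i,$$

*where $(q_{ia})_a$ is the probability vector supported on $a\ge i$ with partial sums*

$$\beta_{ij}:=\sum_{a\le j}q_{ia}=\prod_{l=j+1}^d\frac{x_i-x_l}{x_i-x_l+1}\qquad(i\le j\le d). \tag{10}$$

*Proof.* The $x_l$ are strictly decreasing, so the products in Equation (10) are positive and increase to $1$. By linearity it suffices to treat $\operatorname{diag}(g)=\Pi_j$. The operator $\mathcal T_\lambda(g)$ commutes with $U(d)$. By Schur's lemma it acts on the range of $P_i$ as the scalar

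$$\frac{D_\lambda}{D_{\lambda+e_i}}\operatorname{Tr}[P_i(|h\rangle\langle h|\otimes\Pi_j)]. \tag{11}$$

Let $V'$ be the span of the orbit of $h$ under the subgroup $U(j)$ acting on the first $j$ coordinates. It is irreducible under $U(j)$, with highest weight $(\lambda_1,\dots,\lambda_j)$. Its weights differ from $\lambda$ only by the vectors $e_l-e_{l+1}$ with $l<j$. By fact 1, each raising operator $E_{l,l+1}$ with $l\ge j$ annihilates $V'$. It also annihilates $\mathbb C^j$.

Consequently, for addable $i\le j$, the $U(j)$-highest-weight vector of the $i$th summand of $V'\otimes\mathbb C^j$ is a $U(d)$-highest-weight vector of weight $\lambda+e_i$. That summand therefore lies in the range of $P_i$. The compression of $P_i$ to $V'\otimes\mathbb C^j$ is thus the projector onto this summand when $i\le j$, and is zero when $i>j$.

For $i\le j$, the partial trace of this projector over $\mathbb C^j$ is a scalar on $V'$. The scalar is the ratio of dimensions, which is the product in Equation (6) restricted to $l\le j$. Substituting it into Equation (11) leaves the product in Equation (10). □

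**Lemma 2.2** (Bias identity)**.** *For every addable $i$,*

$$\sum_aq_{ia}(\lambda_a+\delta_a)=x_i . \tag{12}$$

*Hence $\mathbb E\,U\operatorname{diag}(\lambda+\delta)U^*=\gamma(\tau)$ under the density in Equation (8).*

*Proof.* For $a>i$, Equation (10) gives $q_{ia}(x_i-x_a)=\beta_{i,a-1}$. Therefore

$$\sum_aq_{ia}(x_i-x_a)=\sum_{j=i}^{d-1}\beta_{ij}=\sum_aq_{ia}(d-a). \tag{13}$$

Since $\lambda_a+\delta_a=x_a+d-a$, this proves Equation (12). By Equation (7), $\mathcal T_\lambda(\lambda+\delta)=X$. Now apply Equation (9). □

### 2.2 Uncertainty of a measured subspace

The next bound holds for every state on $V_\lambda$. We apply it to posteriors in the lower bounds and to outcome distributions in the upper bounds.

**Lemma 2.3** (Subspace uncertainty)**.** *Let $\ell>0$ satisfy $\ell\ge\lambda_1-\lambda_d$, and let $U$ have the density in Equation (8). For each $1\le j\le d-1$, there is a matrix $T$ such that*

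$$\mathbb E\,U\Pi_jU^*=\frac{j\,\mathrm I+\ell\,T}{\ell+d},\qquad0\preceq T\preceq\mathrm I,\qquad\operatorname{Tr}T=j . \tag{14}$$

*Proof.* Put $M=\mathbb E\,U\Pi_jU^*$. Since $x_i-x_l\le\ell+l-1$,

$$\beta_{ij}\le\prod_{l=j+1}^d\frac{\ell+l-1}{\ell+l}=\frac{\ell+j}{\ell+d}.$$

Lemma 2.1 and Equation (9) give $M\preceq\frac{\ell+j}{\ell+d}\,\mathrm I$.

For the opposite bound, let $J$ be the permutation matrix that reverses the coordinates. The conjugate representation $\bar\pi$ has highest weight $(-\lambda_d,\dots,-\lambda_1)$ and highest-weight vector $\bar\pi(J)\bar h$. Conjugating Equation (8) shows that $UJ$ has a density of the same form for $\bar\pi$ and $\bar\tau$. Apply the bound just proved to $UJ$, with $d-j$ in place of $j$. Since $J\Pi_{d-j}J=\mathrm I-\Pi_j$, we obtain

$$\mathrm I-M\preceq\frac{\ell+d-j}{\ell+d}\,\mathrm I,\qquad\text{that is,}\qquad M\succeq\frac{j}{\ell+d}\,\mathrm I .$$

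The two bounds and $\operatorname{Tr}M=j$ give Equation (14). □

## 3 Lower bounds from Slater determinants

Draw $U$ from Haar measure and take as input the Slater determinant $\psi_U=Ue_1\wedge\dots\wedge Ue_m$. Its one-body matrix is $U\Pi_mU^*$. When $m=1$, this is the uniform prior on pure states.

The vector $\psi_{\mathrm I}^{\otimes n}$ is a highest-weight vector of weight $\lambda=(n,\dots,n,0,\dots,0)$, with $m$ nonzero entries. It generates a copy of $V_\lambda$, in which $\psi_U^{\otimes n}=h_U$. Restrict the learner's POVM to this copy, include any internal randomness in its outcome $y$, and write $A_y$ for the POVM's density with respect to its trace measure. The posterior density of $U$ is then given by Equation (8) with $\tau=A_y/\operatorname{Tr}A_y$. By Lemma 2.3, the posterior mean of the one-body matrix has the form

$$M=\frac{m\mathrm I+nT}{n+d},\qquad0\preceq T\preceq\mathrm I,\qquad\operatorname{Tr}T=m .$$

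Every output has conditional squared error at least the posterior variance. Since $\operatorname{Tr}T^2\le m$, this variance satisfies

$$m-\|M\|_{\mathrm F}^2\ge m-\frac{m^2(2n+d)+n^2m}{(n+d)^2}=\frac{m(d-m)(2n+d)}{(n+d)^2}.$$

This proves the lower bounds in Equations (2) and (4).

The lower bound in Equation (3) is due to [1, Theorem A.1], and it follows from the same description of $M$ with $m=1$. A singular output has infinite conditional loss because $M>0$. For an output with eigenvalues $\sigma_a>0$, work in its eigenbasis. Cauchy–Schwarz and the inequality $\sqrt{1+nt}\ge1+(\sqrt{n+1}-1)t$ on $[0,1]$ give

$$\operatorname{Tr}(M\sigma^{-1})=\sum_a\frac{M_{aa}}{\sigma_a}\ge\Big(\sum_a\sqrt{M_{aa}}\Big)^2\ge\frac{(\sqrt{n+1}+d-1)^2}{n+d}.$$

On pure inputs the conditional loss is $\operatorname{Tr}(M\sigma^{-1})-1$, so this is the required bound.

## 4 The Frobenius upper bound

Fix any state $\rho$ on $\wedge^m\mathbb C^d$. Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\gamma=\gamma(\rho)$, and put

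$$\eta=\operatorname{Tr}[\gamma(\mathrm I-\gamma)]=\sum_ap_a(1-p_a).$$

Every weight of $(\wedge^m\mathbb C^d)^{\otimes n}$ has entries in $[0,n]$. Thus $\lambda_1-\lambda_d\le n$ for every outcome of Keyl's measurement. The risk depends on that measurement only through the two numbers

$$A=\mathbb E\operatorname{Tr}[\gamma\,U\operatorname{diag}(\delta)U^*],\qquad B=\mathbb E\langle\lambda,\delta\rangle .$$

**Lemma 4.1** (Risk identity)**.** *The estimator of Theorem 1.3 satisfies*

$$(n+d)^2\,\mathbb E\|\widehat\gamma-\gamma\|_{\mathrm F}^2=\|d\gamma-m\mathrm I\|_{\mathrm F}^2+n\big(m(d-m)+\eta\big)+2(n+d)A-B . \tag{15}$$

*Proof.* Write $Y=U\operatorname{diag}(\lambda)U^*$ and $S=\mathbb E\,U\operatorname{diag}(\delta)U^*$. Then $\operatorname{Tr}S=0$ and $\operatorname{Tr}(\gamma S)=A$. Averaging Lemma 2.2 over $\lambda$ gives $\mathbb EY=n\gamma-S$.

The Casimir operator on $n$ copies has $n$ single-copy terms, each equal to $m(d-m+1)$. It also has $n(n-1)$ two-copy terms, each with expectation $\|\gamma\|_{\mathrm F}^2$. Hence

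$$\mathbb E\|Y\|_{\mathrm F}^2+B=nm(d-m+1)+n(n-1)\|\gamma\|_{\mathrm F}^2 . \tag{16}$$

Using $\|\gamma\|_{\mathrm F}^2=m-\eta$, we get

$$\mathbb E\|Y-n\gamma\|_{\mathrm F}^2=\mathbb E\|Y\|_{\mathrm F}^2-n^2\|\gamma\|_{\mathrm F}^2+2nA=n\big(m(d-m)+\eta\big)+2nA-B .$$

Finally, $(n+d)(\widehat\gamma-\gamma)=(Y-n\gamma)-(d\gamma-m\mathrm I)$. The cross term in its squared norm has expectation $2\operatorname{Tr}[S(d\gamma-m\mathrm I)]=2dA$. □

**Lemma 4.2** (Two spectral bounds)**.** *We have $(n+d)A\le n\langle p,\delta\rangle\le B$.*

*Proof.* Decompose

$$\operatorname{diag}(\delta)=2\sum_{j=1}^{d-1}\Big(\Pi_j-\frac jd\,\mathrm I\Big).$$

Apply Lemma 2.3 with $\ell=n$ conditionally on $\lambda$, and then average. This gives matrices $0\preceq T_j\preceq\mathrm I$ of trace $j$ such that

$$\mathbb E\,U\Big(\Pi_j-\frac jd\,\mathrm I\Big)U^*=\frac n{n+d}\Big(T_j-\frac jd\,\mathrm I\Big).$$

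Ky Fan's principle gives $\operatorname{Tr}(\gamma T_j)\le p_1+\dots+p_j$. Summing over $j$ proves the first inequality.

For the second, choose coordinates in which $\gamma=\operatorname{diag}(p)$. The observable $d\pi(\operatorname{diag}\delta)$ then has expectation $n\langle p,\delta\rangle$ in $\rho^{\otimes n}$. Because $\delta$ is decreasing, fact 1 shows that its largest eigenvalue on $V_\lambda$ is $\langle\lambda,\delta\rangle$. □

*Proof of Theorem 1.3.* We have $\|d\gamma-m\mathrm I\|_{\mathrm F}^2=dm(d-m)-d^2\eta$. The two lemmas therefore give

$$(n+d)^2\,\mathbb E\|\widehat\gamma-\gamma\|_{\mathrm F}^2\le(n+d)\,m(d-m)-d^2\eta+n\big(\eta+\langle p,\delta\rangle\big). \tag{17}$$

Write $\delta_a=o_a+d-2m$, where $o_a=2(m-a)+1$ is odd. For an odd integer $o$ and $t\in[0,1]$, we have $t(o+1-t)\le\max\{o,0\}$. Indeed, the left side is increasing in $t$ when $o\ge1$, and is nonpositive when $o\le-1$. Thus

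$$\eta+\langle p,\delta\rangle=\sum_ap_a(o_a+1-p_a)+(d-2m)\sum_ap_a\le m^2+(d-2m)m=m(d-m). \tag{18}$$

Equations (17) and (18) prove Equation (5). Section 3 supplies the matching lower bound. □

When $m=1$, the estimator is $\widehat\sigma_1$ and $\eta=1-\operatorname{Tr}\rho^2$. This proves the Frobenius assertions of Theorem 1.2.

## 5 The right-inverse upper bound

In this section $\rho\in\mathcal D_d$ and $c=1+\sqrt{n+1}$, so that

$$n=c(c-2),\qquad n+c=c(c-1),\qquad n+cd=c(c+d-2). \tag{19}$$

Let $F_{ts}$ swap tensor factors $t$ and $s$. Define the Jucys–Murphy elements and their resolvents by

$$X_k=\sum_{t<k}F_{tk},\qquad G_k=(X_k+d+1)^{-1}.$$

On $(\mathbb C^d)^{\otimes(k-1)}\otimes\mathbb C^d$, the operator $X_k$ is the operator $X$ of Equation (7). Its eigenvalues lie in $[1-d,k-1]$, so $G_k$ is positive definite.

Let $W$ be the operator on $(\mathbb C^d)^{\otimes n}\otimes\mathbb C^d$ that equals $\mathcal T_\lambda\big((\lambda_a+c)^{-1}\big)_{a\le d}\otimes\mathrm I_{\mathcal M_\lambda}$ in the block $\lambda$. By Equations (1) and (9),

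$$1+\mathbb E\,\chi^2_{\mathrm R}(\rho\,\|\,\widehat\sigma_c)=(n+cd)\operatorname{Tr}[(\rho^{\otimes n}\otimes\rho^2)\,W]. \tag{20}$$

We bound $W$ by a multiple of $G_{n+1}$, and then bound the corresponding trace. Both steps are equalities on pure states.

### 5.1 Domination by a resolvent

**Lemma 5.1** (Resolvent domination)**.** *We have*

$$W\preceq\frac{(c+d-2)(n+d+1)}{c\,(n+d)}\,G_{n+1}. \tag{21}$$

*Proof.* Fix $\lambda$ and an addable $i$, and put $s=\lambda_i\in[0,n]$ and $k=d-i+1\in[1,d]$. On the range of $P_i$, the operators $W$ and $G_{n+1}$ act as the scalars

$$w=\sum_a\frac{q_{ia}}{\lambda_a+c}\qquad\text{and}\qquad\frac1{s+k+1}.$$

Since $\lambda_l\ge0$, we have $x_i-x_l\le s+l-i$. Equation (10) then telescopes to $\beta_{ij}\le(s+j-i+1)/(s+k)$. Use $\delta_a=2(d-a)-(d-1)$ in Equation (12), together with Equation (13), to obtain

$$\sum_aq_{ia}\lambda_a=x_i+d-1-2\sum_{j=i}^{d-1}\beta_{ij}\ge s+k-1-\frac{(k-1)(2s+k)}{s+k}=\frac{s(s+1)}{s+k}.$$

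On the support of $(q_{ia})_a$ we have $0\le\lambda_a\le s$, and hence $c/(\lambda_a+c)\le1-\lambda_a/(s+c)$. It follows that

$$cw\le1-\frac{s(s+1)}{(s+c)(s+k)}=\frac{k+u(s)}{s+k},\qquad u(s)=\frac{(c-1)s}{s+c}.$$

Thus $c(s+k+1)w\le H(s,k)$, where

$$H(s,k)=\big(k+u(s)\big)\Big(1+\frac1{s+k}\Big).$$

By Equation (19), $u(n)=c-2$. It therefore suffices to prove $H(s,k)\le H(n,d)$.

Since $u(s)\le s$, both terms of $H=(k+u)+(k+u)/(k+s)$ are nondecreasing in $k$. We may therefore take $k=d$. Next,

$$\partial_s\log H(s,d)=\frac{c(c-1)}{(s+c)^2(d+u)}-\frac1{(s+d)(s+d+1)},$$

and

$$(s+c)(d+u)=c(s+d)+(d-1)s\le(s+d)(c+d-1).$$

So the derivative is nonnegative whenever

$$\frac{c(c-1)(s+d+1)}{s+c}\ge c+d-1 .$$

The left side is monotone in $s$, so only the endpoints of $[0,n]$ need checking. At $s=0$ it equals $c+d-1+(c-2)d$, and $c\ge2$. At $s=n$ it equals $n+d+1$, and $c\le n+2$. □

### 5.2 A sharp inverse moment

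For a partition $\mu$ with at most $d$ rows, put

$$l_a=\mu_a+d-a,\qquad\Psi(\mu)=\prod_{a=1}^d\frac{l_a+2}{l_a+1}\ge1 .$$

Let $\Psi_k$ act on the first $k$ tensor factors, as the scalar $\Psi(\mu)$ on their Schur–Weyl block $\mu$. The following identity evaluates Kerov's generating function for the cotransition measure [11] at one point.

**Lemma 5.2** (Permutation average)**.** *The average of $\varpi G_k\varpi^{-1}$ over all permutations $\varpi$ of the first $k$ factors is $(d+1-\Psi_k)/k$.*

*Proof.* Let $f^\mu$ be the dimension of the irreducible $S_k$-module of shape $\mu$. On this module, $X_k$ has eigenvalue $\mu_a-a=l_a-d$ with multiplicity $f^{\mu-e_a}$ [18]. Here $f^{\mu-e_a}=0$ if $\mu-e_a$ is not a partition. By Schur's lemma, $k$ times the average acts as

$$\sum_a\frac{\theta_a}{l_a+1},\qquad\theta_a=\frac{kf^{\mu-e_a}}{f^\mu}.$$

Frobenius's formula $f^\mu=k!\prod_{a<b}(l_a-l_b)/\prod_al_a!$ [6] gives

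$$\theta_a=l_a\prod_{b\ne a}\frac{l_a-l_b-1}{l_a-l_b}.$$

Comparing residues and polynomial parts yields

$$z\prod_b\frac{z-l_b-1}{z-l_b}=z-d-\sum_a\frac{\theta_a}{z-l_a}.$$

At $z=-1$ this reads $\sum_a\theta_a/(l_a+1)=d+1-\Psi(\mu)$. □

**Proposition 5.3** (Inverse-moment inequality)**.** *For every $\rho\in\mathcal D_d$,*

$$\operatorname{Tr}[(\rho^{\otimes n}\otimes\rho^2)\,G_{n+1}]\le\frac1{n+d+1}. \tag{22}$$

*The inequality is strict unless $\rho$ is pure.*

*Proof.* Write $\langle\cdot\rangle$ for expectation in $\rho^{\otimes(n+2)}$, and let $F=F_{n+1,n+2}$. Tracing out the last factor shows that the left side of Equation (22) is $\langle G_{n+1}F\rangle$.

We first remove the swap. Since $X_{n+2}=FX_{n+1}F+F$, we have

$$F(X_{n+2}+d+1)=(X_{n+1}+d+1)F+\mathrm I .$$

Multiplying by $G_{n+1}$ on the left and by $G_{n+2}$ on the right gives

$$G_{n+1}F=FG_{n+2}+G_{n+1}G_{n+2}.$$

Permutations of the first $n+1$ factors commute with $G_{n+2}$ and with the state. Averaging over them, and using Lemma 5.2 for the second term, gives

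$$(n+1)\langle FG_{n+2}\rangle=\langle X_{n+2}G_{n+2}\rangle=1-(d+1)\langle G_{n+2}\rangle,$$

$$(n+1)\langle G_{n+1}G_{n+2}\rangle=\langle(d+1-\Psi_{n+1})G_{n+2}\rangle .$$

Adding these, we obtain

$$(n+1)\langle G_{n+1}F\rangle=1-\langle\Psi_{n+1}G_{n+2}\rangle . \tag{23}$$

The operators $\Psi_{n+1}$, $\Psi_{n+2}$, and $G_{n+2}$ act as scalars on the subspaces indexed by a shape $\nu$ of all $n+2$ factors and a shape $\nu-e_a$ of the first $n+1$. On such a subspace $G_{n+2}=1/t$, where

$$t=\nu_a-a+d+1\in[2,t_0],\qquad t_0=n+d+2 .$$

The $a$th factor of $\Psi(\nu-e_a)$ is $t/(t-1)$, and that of $\Psi(\nu)$ is $(t+1)/t$. The other factors agree. Hence $\Psi_{n+1}=\frac{t^2}{t^2-1}\Psi_{n+2}$ on this subspace, and

$$\langle\Psi_{n+1}G_{n+2}\rangle\ge\frac{t_0^2}{t_0^2-1}\langle\Psi_{n+2}G_{n+2}\rangle=\frac{t_0^2}{t_0^2-1}\cdot\frac{\langle\Psi_{n+2}(d+1-\Psi_{n+2})\rangle}{n+2}. \tag{24}$$

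The equality uses Lemma 5.2 on all $n+2$ factors.

Put $\kappa=(n+2)/t_0<1$. Then $\Psi_{n+2}\succeq\kappa\mathrm I$. Since $G_{n+2}\succeq\mathrm I/t_0$, Lemma 5.2 also gives $d+1-\Psi_{n+2}\succeq\kappa\mathrm I$. Two numbers that are at least $\kappa$ and sum to $d+1$ have product at least

$$\kappa(d+1-\kappa)=\frac{n+2}{t_0}\cdot\frac{d(t_0+1)}{t_0}.$$

Equation (24) therefore gives $\langle\Psi_{n+1}G_{n+2}\rangle\ge d/(t_0-1)=d/(n+d+1)$. Substitution into Equation (23) proves Equation (22).

If $\rho$ is not pure, then $\langle X_{n+2}\rangle=(n+1)\operatorname{Tr}\rho^2<n+1$. The subspaces with $t<t_0$ then have positive weight, so the inequality in Equation (24) is strict. □

### 5.3 Completion of the proof

Combine Equations (20), (21), and (22), and use Equation (19):

$$1+\mathbb E\,\chi^2_{\mathrm R}(\rho\,\|\,\widehat\sigma_c)\le(n+cd)\,\frac{c+d-2}{c\,(n+d)}=\frac{(\sqrt{n+1}+d-1)^2}{n+d}.$$

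The inequality is strict when $\rho$ is not pure. Each class $\mathcal D_{d,r}$ contains all pure states, so Section 3 gives the matching lower bound. This completes the proof of Theorem 1.2. □

## A Orders below two

Right-inverse chi-squared divergence is the case $\alpha=2$ of the Petz loss $L_\alpha(\rho,\sigma)=\operatorname{Tr}(\rho^\alpha\sigma^{1-\alpha})-1$, taken with the same support convention. Any decrease in the order makes the rank matter in sufficiently large dimension.

**Proposition A.1** (Rank dependence below order two)**.** *Let $1<\alpha<2$, and suppose $2^{2/\alpha-1}(d-2)>d-1$. Then $\mathcal R_n(\mathcal D_{d,2},L_\alpha)>\mathcal R_n(\mathcal D_{d,1},L_\alpha)$ for all sufficiently large $n$.*

*Proof.* On a pure input $\psi$, the observed shape is $(n,0,\dots,0)$, and Lemma 2.1 gives $\mathbb E|\langle\psi,Ue_1\rangle|^2=(n+1)/(n+d)$. The add-$c$ learner with $(n+c)/c=(n+1)^{1/\alpha}$ therefore has risk

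$$\frac{\big((n+1)^{1/\alpha}+d-1\big)^\alpha}{n+d}-1=\big(\alpha(d-1)+o(1)\big)\,n^{-1/\alpha}.$$

For rank two, take $\rho=U\Pi_2U^*/2$ with Haar-random $U$. Since $\rho^{\otimes n}$ is block diagonal, we may measure $\lambda$ before running the learner. Only shapes with at most two rows occur. In such a block, $\Pi_2^{\otimes n}$ acts as the projector onto the space $V'$ from the proof of Lemma 2.1, with $j=2$. That projector is proportional to the average of $|h_K\rangle\langle h_K|$ over $K\in U(2)$.

Each such $K$ commutes with $\Pi_2$. Hence, given $\lambda$ and the learner's outcome, the posterior mean $M$ of $U\Pi_2U^*$ satisfies Equation (14) with $j=2$ and $\ell=\lambda_1$. A singular output has infinite conditional loss. In the eigenbasis of any other output, Hölder's inequality and concavity of $t^{1/\alpha}$ bound one plus the conditional loss from below:

$$2^{-\alpha}\sum_aM_{aa}\sigma_a^{1-\alpha}\ge\Big(\frac12\sum_aM_{aa}^{1/\alpha}\Big)^\alpha\ge\frac{\big((\lambda_1+2)^{1/\alpha}+2^{1/\alpha-1}(d-2)\big)^\alpha}{\lambda_1+d}.$$

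The loss is nonnegative, and $\lambda_1/n\to1/2$ in probability [13]. The Bayes risk is therefore at least $\big(\alpha\,2^{2/\alpha-1}(d-2)-o(1)\big)n^{-1/\alpha}$. □

## B Drifting sources and indefinite particle number

The proof in Section 4 also gives the minimax risk in two larger models.

**Nonidentical copies.** Let the input be $\rho_1\otimes\dots\otimes\rho_n$ on $(\wedge^m\mathbb C^d)^{\otimes n}$, and let the target be $\gamma=n^{-1}\sum_t\gamma(\rho_t)$. The two-copy terms of the Casimir operator now sum to

$$n^2\|\gamma\|_{\mathrm F}^2-\sum_t\|\gamma(\rho_t)\|_{\mathrm F}^2\le n(n-1)\|\gamma\|_{\mathrm F}^2 .$$

Equations (15) and (16) become upper bounds, and every other step is unchanged. Thus Equation (5) holds, and Equation (4) is still the minimax risk. With $m=1$, the average state of a drifting source can be learned with the same minimax error as a fixed state.

**Indefinite particle number.** Let $d$ be even, let $\rho$ be any state on the Fock space $\bigoplus_k\wedge^k\mathbb C^d$, and use the estimator of Theorem 1.3 with $m=d/2$. If $K$ is the particle number, the single-copy Casimir operator is $K(d-K)+K$, and $\mathbb EK=\operatorname{Tr}\gamma$. The term $m(d-m)$ in Equation (15) is therefore replaced by $\mathbb E[K(d-K)]\le d^2/4$.

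Also $\|d\gamma-m\mathrm I\|_{\mathrm F}^2=d^3/4-d^2\eta$. Lemma 4.2 is unchanged, and Equation (18) needs no condition on $\sum_ap_a$ because $d-2m=0$. Together with the lower bound at half filling, this shows that the minimax risk for the one-body matrix over the whole Fock space is

$$\frac{d^2(2n+d)}{4(n+d)^2}.$$
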